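# L-DQN with Changing Hessian Estimates: Sharp Accuracy Requirements under Adversarial and Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** L-DQN is an asynchronous limited-memory quasi-Newton method for the master/worker model. Its known global guarantee requires the relative error of the Hessian estimates to be $O(1/\kappa)$, where $\kappa$ is the condition number. We prove linear convergence for errors up to order $1/\ln\min\{n,d,\kappa\}$, with $n$ workers in dimension $d$. The delays may be unbounded, and every worker may replace its estimate adversarially at every report. For random arrivals we obtain a second guarantee that does not involve $n$, $d$ or $\kappa$. The tolerated error is then of order $1/(1+\ln\Lambda)$, where $\Lambda$ measures how predictable the arrivals are. It is an absolute constant for exponential computing times, however unequal the workers' speeds. A quadratic example shows that both tolerances, and both rates per epoch, are optimal up to absolute constants.

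**Keywords:** Quasi-Newton methods · Asynchronous optimization · Truncated variation

## 1 Introduction

Asynchronous methods let a master node make progress while some of its workers are still computing. We study them for the problem

$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where worker $i$ holds the smooth, strongly convex loss $f_i$. In the L-DQN method of Can, Soori, Mehri Dehnavi and Gürbüzbalaban [1], each worker maintains a limited-memory quadratic model of its loss, and the master minimizes the sum of the latest models.

The main theorem of [1] measures the quality of the Hessian estimates by a ratio $\epsilon\ge1$, which equals one for exact Hessians. It asserts global linear convergence when

$$\epsilon<\frac12\left[1+\frac1\kappa+\sqrt{\Big(1+\frac1\kappa\Big)^2+\frac4\kappa}\right]=1+\frac2\kappa+O(\kappa^{-2}).\tag{2}$$

Ill-conditioned problems therefore need almost exact estimates. The obstacle is that the master averages stale points with matrix weights. Such an average can leave the convex hull of the points, and the weights change at every report.

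**Contributions.** We determine the order of the accuracy that the recursion needs. Put $N=\min\{n,d,\kappa\}$.

- For every schedule and every admissible sequence of estimates, $\epsilon-1\le c/(1+\ln N)$ suffices, with $c$ an absolute constant (Theorem 1). The contraction factor per epoch is $O((\epsilon-1)(1+\ln N))$. The theorem also weakens (2) for every value of $\kappa$.
- For random arrivals, $N$ can be replaced by a parameter $\Lambda$ of the arrival process alone (Theorem 2). Independent arrivals with arbitrary probabilities have $\Lambda=1$.
- Neither result can be improved by more than a constant factor, whichever constant stepsize is used (Theorem 3).

The logarithmic guarantees also hold with a nonsmooth convex regularizer at the master. The proofs measure the whole trajectory in a seminorm under which sampling at irregular times and switching matrices cost little.

**Related work.** L-DQN descends from IQN [2] and DAve-QN [3]. Their superlinear guarantees are local, as are those of the later incremental methods [4, 5]. To our knowledge, (2) is the best published global condition for the L-DQN recursion. Guarantees that hold for arbitrary delays are available for first-order methods, typically through contraction in a maximum norm [6, 7]. Randomization has been used to analyze asynchronous linear solvers with bounded delays [8, 9].

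Logarithmic losses in cyclic Gauss–Seidel and coordinate descent [10, 11] come from triangular truncation [12], and the same effect drives our example. Our upper bounds borrow from analysis. We use Łochowski's truncated variation [13], the treatment of variation and jump norms by interpolation [14, 15], and dyadic chaining as in the Rademacher–Menshov inequality. All the estimates we need are proved below.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_H^2=x^\top Hx$. We put $a_+=\max\{a,0\}$. Time intervals are sets of integers, and $\mathbb 1_I$ is the indicator of $I$. The symbol $\lesssim$ hides an absolute constant.

## 2 Algorithm

### 2.1 Preliminaries

At each time $t=1,2,\dots$ at most one worker reports. It delivers a gradient at the last point it received, together with a new Hessian estimate. The master computes $x^t$ and returns it to that worker. Initially every worker holds $x^0$, and the master holds all gradients at $x^0$. Every worker reports infinitely often.

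Let $c_1<c_2<\cdots$ be the report times of worker $i$, and put $c_{-1}=c_0=0$. We call $[c_l,c_{l+1})$, $l\ge0$, its $l$-th *block*. During this block, the master's information about $f_i$ comes from the point

$$z_i^t=x^{r_i(t)},\qquad r_i(t)=c_{l-1}.$$

The *epochs* are $E_0=0$, $E_1=1$ and $E_{k+1}=\min\{t: r_i(t)\ge E_k\text{ for all }i\}$ for $k\ge1$. Up to a shift of the time index, these are the epochs of [1].

### 2.2 The L-DQN recursion

With a constant stepsize $\eta>0$, the master computes

$$x^t=\Big(\sum_{i=1}^nB_i^t\Big)^{-1}\sum_{i=1}^n\big(B_i^tz_i^t-\eta\nabla f_i(z_i^t)\big),\qquad t\ge1.\tag{3}$$

The matrix $B_i^t\succ0$ is constant on each block of worker $i$. This is recursion (6) of [1], where the matrices come from a limited-memory BFGS rule. As in the analysis there, the rule enters only through Assumption 2 below. The matrices may depend on the past in any way.

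## 3 Convergence Analysis

We keep the two assumptions of [1].

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu>0$. We put $\kappa=L/\mu$.

**Assumption 2.** There are constants $0<\epsilon_d\le\epsilon_u$ such that $\epsilon_dB_i^t\preceq\nabla^2f_i(x)\preceq\epsilon_uB_i^t$ for all $i$, $t$ and $x$. We put $\epsilon=\epsilon_u/\epsilon_d$.

The quantifier over $x$ is the one stated in [1]. Imposing the bounds only at the iterates would not be enough: Newton's method cycles between $\pm1$ on an even function with $f'(1)=2f''(1)$.

Stepsize and accuracy enter our results through

$$\delta=\max\{|1-\eta\epsilon_d|,\ |1-\eta\epsilon_u|\}\ \ge\ \frac{\epsilon-1}{\epsilon+1},\tag{4}$$

with equality at $\eta_*=2/(\epsilon_d+\epsilon_u)$. Let $H_i=\nabla^2f_i(x^*)$ and $H=\sum_iH_i$. Bounds in $\|\cdot\|_H$ give Euclidean bounds with the same rate and an extra prefactor $\sqrt\kappa$.

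**Theorem 1 (arbitrary delays).** *Let Assumptions 1 and 2 hold. For every schedule, every $k\ge1$ and every $t\ge E_k$:*

*(a) If $\rho:=50\,\delta\,(2+\ln N)<1$, then*
$$\|x^t-x^*\|_H\le\frac{2\rho^k}{1-\rho}\,\|x^0-x^*\|_H .$$

*(b) If $\rho_0:=\delta\,\dfrac{1+\epsilon}{2\sqrt\epsilon}\sqrt\kappa<1$, then $\|x^t-x^*\|\le\rho_0^k\|x^0-x^*\|$.*

Part (a) is the main assertion. Part (b) is elementary and has better constants for moderate $\kappa$. It already contains the theorem of [1]. Indeed, the stepsizes allowed there satisfy $\epsilon_d^{-1}(1-\frac1{\epsilon\kappa})<\eta<\eta_*$, so $\delta<1/(\epsilon\kappa)$ and $\rho_0<\kappa^{-1/2}$.

We next show that unpredictable arrivals remove the dependence on $N$. Let $x^0$ be deterministic, and let the schedule and the matrices be adapted to a filtration $(\mathcal F_t)$.

**Assumption 3.** There are numbers $\Lambda\ge1$ and $\tau_1,\dots,\tau_n\ge1$ such that, for all $i$ and $t\ge0$, conditionally on $\mathcal F_t$:

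- worker $i$ reports at time $t+1$ with probability at most $\Lambda/\tau_i$;
- the expected wait until its first report after $t$ is at most $\tau_i$.

Independent arrivals with probabilities $\pi_i$ have $\tau_i=1/\pi_i$ and $\Lambda=1$. The cyclic order has $\tau_i=\Lambda=n$.

Between these extremes, suppose that worker $i$ needs a fixed time $a_i$ plus an independent exponential time of mean $b_i$. Let $t$ count the ticks of a Poisson clock of rate $R=\sum_i1/b_i$. Each tick is offered to worker $i$ with probability $1/(Rb_i)$, and the worker reports if its fixed time has elapsed. Assumption 3 then holds with $\tau_i=R(a_i+b_i)$ and $\Lambda=1+\max_ia_i/b_i$.

For random arrivals we use epochs defined with a strict inequality: $\hat E_0=-1$ and $\hat E_{k+1}=\min\{t\ge1:r_i(t)>\hat E_k\text{ for all }i\}$.

**Theorem 2 (random delays).** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, and let $\rho:=C_0\,\delta\,(1+\ln\Lambda)<1$. Then, for all $k\ge1$,*

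$$\mathbb E\sup_{t\ge\hat E_k}\|x^t-x^*\|_H^2\le\frac{K\rho^{2k}}{(1-\rho)^2}\,\|x^0-x^*\|_H^2,$$

*where $K$ depends only on $\Lambda$ and $\max_i\tau_i$. In particular, $x^t\to x^*$ almost surely.*

The tolerance and the rate per epoch do not depend on the speeds $\tau_i$. The matrices may still be chosen by an adversary who observes the past.

**Remark (regularizers).** Add a proper closed convex function $\varphi$ to the objective in (1), and let $x^t$ minimize
$$\eta n\varphi(x)+\sum_i\Big(\eta\nabla f_i(z_i^t)^\top x+\tfrac12\|x-z_i^t\|_{B_i^t}^2\Big).$$
Theorems 1(a) and 2 remain valid without change. The proofs are in the appendix.

## 4 A Worst-Case Instance

The next result uses only the cyclic order and quadratic losses. In that order the epochs $E_k$ last $2n-1$ steps and the epochs $\hat E_k$ last $2n$ steps.

**Theorem 3.** *For all sufficiently large $n$, all $0<\epsilon_d\le\epsilon_u$ and all $\eta>0$ with $\delta\ge1/n$, there are $n$ quadratic losses with $d,\kappa\le n$, matrices satisfying Assumption 2, and a point $x^0$ for which the following holds in cyclic order. If $\delta\le n$, then*

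$$\limsup_{t\to\infty}\|x^t-x^*\|^{p/t}\ge\frac{\delta\ln n}{7}\qquad\text{for }p\in\{2n-1,2n\}.$$

*If $\delta>7/\ln n$, including the case $\delta>n$, the iterates are unbounded.*

Thus the factors $\rho$ in Theorems 1(a) and 2 have the right order when $\delta$ is not extremely small. The tolerances have the right order as well.

**Corollary 4.** *Prescribe upper bounds on any nonempty subset of $n,d,\kappa,\Lambda$, and let $M$ be the smallest bound. Let $\epsilon^*$ be the supremum of the ratios $\epsilon$ for which some constant stepsize makes (3) converge, almost surely, on all instances within these bounds that satisfy Assumptions 1 and 2. Then $\epsilon^*=1+\Theta(1/\ln M)$ as $M\to\infty$.*

*Proof.* For the lower bound on $\epsilon^*$, use Theorem 1(a) or Theorem 2 with $\eta=\eta_*$. For the upper bound, use (4) and Theorem 3 with $\lfloor M\rfloor$ workers. ∎

The estimates in Theorem 3 are multiples of the exact Hessians. Each is a multiple of the identity plus a matrix of rank at most two. Taking $\epsilon_d=\epsilon_u=1$ shows that every fixed stepsize $\eta\ne1$ can fail with exact Hessians once $n$ is large. Shortening the step is therefore not a safeguard.

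Sharpness here refers to the matrix sequences allowed by Assumption 2. We do not claim that the particular BFGS scaling of [1] produces the example.

## 5 Conclusion

The L-DQN recursion tolerates relative Hessian errors of order $1/\ln\min\{n,d,\kappa,\Lambda\}$, even when the estimates change adversarially, and this order is optimal. We have not optimized the constants. It remains open to identify broad problem classes on which a limited-memory rule provably attains this accuracy.

## References

1. B. Can, S. Soori, M. Mehri Dehnavi, M. Gürbüzbalaban. L-DQN: An asynchronous limited-memory distributed quasi-Newton method. arXiv:2108.09365, 2021.
2. A. Mokhtari, M. Eisen, A. Ribeiro. IQN: An incremental quasi-Newton method with local superlinear convergence rate. *SIAM J. Optim.*, 2018.
3. S. Soori, K. Mishchenko, A. Mokhtari, M. Mehri Dehnavi, M. Gürbüzbalaban. DAve-QN: A distributed averaged quasi-Newton method with local superlinear convergence rate. *AISTATS*, 2020.
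4. A. Lahoti, S. Senapati, K. Rajawat, A. Koppel. Sharpened lazy incremental quasi-Newton method. arXiv:2305.17283.
5. Z. Liu, L. Luo, B. K. H. Low. Incremental quasi-Newton methods with faster superlinear convergence rates. arXiv:2402.02359.
6. K. Mishchenko, F. Iutzeler, J. Malick, M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. *ICML*, 2018.
7. X. Wu, C. Liu, S. Magnússon, M. Johansson. Asynchronous distributed optimization with delay-free parameters. arXiv:2312.06508.
8. H. Avron, A. Druinsky, A. Gupta. Revisiting asynchronous linear solvers: Provable convergence rate through randomization. arXiv:1304.6475.
9. E. Carson, Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis. arXiv:2609.15605.
10. P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 1994.
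11. R. Sun, M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680.
12. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
13. R. M. Łochowski. On the generalisation of the Hahn–Jordan decomposition for real càdlàg functions. arXiv:1210.3932.
14. G. Pisier, Q. Xu. The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields*, 1988.
15. M. Mirek, E. M. Stein, P. Zorin-Kranich. Jump inequalities via real interpolation. arXiv:1808.04592.

# Appendix

Throughout, we translate so that $x^*=0$.

## A Proof of Theorem 1

### A.1 The error equation

Assume $\delta\le1/5$ and put $\beta=\delta/(1-\delta)\le1/4$. Define

$$A_i=H^{-1/2}H_i^{1/2},\qquad e^t=H^{1/2}x^t,\qquad y_i^t=A_i^\top e^t=H_i^{1/2}x^t.$$

Then $\sum_iA_iA_i^\top=I$. Consequently,

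$$\sum_i\|A_i^\top v\|^2=\|v\|^2,\qquad\Big\|\sum_iA_iv_i\Big\|^2\le\sum_i\|v_i\|^2.\tag{5}$$

The number $\|A_i\|^2$ is at most each of $1$, $\operatorname{tr}(A_iA_i^\top)$ and $\kappa/n$. Hence $\sum_i\|A_i\|^2\le N$.

Put $C_i^t=B_i^t/\eta$ and

$$S_i^t=I-H_i^{-1/2}C_i^tH_i^{-1/2},\qquad\psi_i(y)=y-H_i^{-1/2}\big(\nabla f_i(H_i^{-1/2}y)-\nabla f_i(0)\big).$$

Assumption 2 gives $(1-\delta)C_i^t\preceq\nabla^2f_i(x)\preceq(1+\delta)C_i^t$. Therefore $\|S_i^t\|\le\beta$, and $\psi_i$ is $2\beta$-Lipschitz with $\psi_i(0)=0$. For any path $g$ define

$$\mathcal W_i(g)^t=S_i^t\big(g^t-g^{r_i(t)}\big)+\psi_i\big(g^{r_i(t)}\big).$$

Recursion (3) says that $\sum_i[C_i^t(x^t-z_i^t)+\nabla f_i(z_i^t)]=0$. Since $\sum_i\nabla f_i(0)=0$, this is equivalent to

$$e^t=\sum_iA_iw_i^t,\qquad w_i=\mathcal W_i(y_i),\qquad t\ge1.\tag{6}$$

At $t=1$ we get $\|e^1\|\le\beta\|e^1-e^0\|+2\beta\|e^0\|$, so $\|e^1\|\le\|e^0\|$.

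### A.2 A seminorm on paths

For a path $y$ on a finite interval $I$ and $\lambda\ge0$, define

$$V_\lambda(y)=\max_{t_0<\dots<t_p\text{ in }I}\ \sum_{l=1}^p\big(\|y^{t_l}-y^{t_{l-1}}\|-\lambda\big)_+,\qquad[y]_I^2=\int_0^\infty V_\lambda(y)\,d\lambda.$$

We use five properties.

**(V1)** We have $V_{\lambda+\lambda'}(y+y')\le V_\lambda(y)+V_{\lambda'}(y')$ and $V_{a\lambda}(ay)=aV_\lambda(y)$ for $a>0$. Thus $[y+y']^2\le[y]^2/a+[y']^2/(1-a)$ for $0<a<1$. Optimizing over $a$ shows that $[\cdot]$ is a seminorm. Composition with a Lipschitz map increases it by at most the Lipschitz constant.

**(V2)** The sum of $V_\lambda(y)$ over subintervals that share at most endpoints is at most its value on $I$.

**(V3)** The squared increments of $y$ over such subintervals sum to at most $2[y]^2$. This follows from $\int_0^\infty(a-\lambda)_+d\lambda=a^2/2$.

**(V4)** If $y$ is constant on consecutive pieces, with values $v_l$, then $V_\lambda(y)\le2\sum_l(\|v_l\|-\lambda/2)_+$. The reason is that each piece meets at most two nonzero increments. Hence $[y]^2\le2\sum_l\|v_l\|^2$ and $V_0(y)\le2\sum_l\|v_l\|$.

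**(V5)** We have $[y]^2\le3\big(\sum_t\|y^t\|^2\big)^{1/2}\big(\sum_t\|y^t-y^{t-1}\|^2\big)^{1/2}$. To see this, let $P$ be the projection onto the ball of radius $\lambda/2$ about zero. Then $V_\lambda(Py)=0$ and $I-P$ is nonexpansive, so
$$V_\lambda(y)\le\sum_t\|y^t-y^{t-1}\|\,\mathbb 1\{\max(\|y^t\|,\|y^{t-1}\|)>\lambda/2\}.$$
Integrate in $\lambda$ and apply Cauchy–Schwarz.

The next three lemmas bound the three stages of (6). Put $\ell=1+\frac12\ln N$ and $a_i=\|A_i\|$.

**Lemma 5 (workers).** *If $0\le s\le r_i(s')$ and $s'\le T$, then every path $g$ satisfies*
$$[\mathcal W_i(g)]_{[s',T]}\le(2+2\sqrt2)\,\beta\,[g]_{[s,T]}.$$

*Proof.* Since $r_i$ is nondecreasing, the term $\psi_i(g^{r_i(t)})$ has seminorm at most $2\beta[g]$. Let $v^t=S_i^t(g^t-g^{r_i(t)})$, and consider a sum in the definition of $V_{2\beta\lambda}(v)$.

An increment from $t$ to $t'$ inside one block contributes at most $\beta(\|g^{t'}-g^t\|-\lambda)_+$. An increment between different blocks contributes at most
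$$\beta\big(\|g^t-g^{r_i(t)}\|-\lambda\big)_++\beta\big(\|g^{t'}-g^{r_i(t')}\|-\lambda\big)_+.$$
Charge these two terms to the blocks of $t$ and $t'$, respectively.

The entry charge and the internal charges of block $l$ form one admissible sum for $g$ on $[c_{l-1},c_{l+1}]\cap[s,T]$. Its exit charge forms another. Apply (V2) to even and odd $l$ separately. This gives $V_{2\beta\lambda}(v)\le4\beta V_\lambda(g)$, and so $[v]^2\le8\beta^2[g]^2$. ∎

**Lemma 6 (aggregation).** *Any paths $w_i$ satisfy $\big[\sum_iA_iw_i\big]^2\le\ell\sum_i[w_i]^2$.*

*Proof.* Put $b_i=a_i/\sqrt N$, so that $\sum_ib_i^2\le1$. Given vectors $v_i$, choose a unit vector $u$ with $u^\top\sum_iA_iv_i=\|\sum_iA_iv_i\|$. Put $p_i=\|A_i^\top u\|\le a_i$. Since $\sum_ip_i^2=1$,

$$\Big\|\sum_iA_iv_i\Big\|-\lambda\le\sum_i\Big(p_i\|v_i\|-\frac\lambda2(p_i^2+b_i^2)\Big).$$

We claim that the $i$-th summand is at most

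$$b_i(\|v_i\|-\lambda b_i)_++\int_{b_i}^{a_i}(\|v_i\|-\lambda p)_+\,dp.$$

If $p_i\ge b_i$, the summand equals $b_i(\|v_i\|-\lambda b_i)+\int_{b_i}^{p_i}(\|v_i\|-\lambda p)\,dp$. If $p_i<b_i$, it is at most $p_i(\|v_i\|-\lambda b_i)$. The claim follows in both cases. Applying it to increments gives

$$V_\lambda\Big(\sum_iA_iw_i\Big)\le\sum_i\Big(b_iV_{\lambda b_i}(w_i)+\int_{b_i}^{a_i}V_{\lambda p}(w_i)\,dp\Big).$$

Integration in $\lambda$ gives the factor $1+\ln(a_i/b_i)=\ell$. ∎

**Lemma 7 (distribution).** *Any path $e$ satisfies $\sum_i[A_i^\top e]^2\le416\,\ell\,[e]^2$.*

*Proof.* Subtract a constant so that $e$ starts at zero. For $q\in\mathbb Z$, let $u_q$ start at zero. At time $t$, reset $u_q^t=e^t$ if $\|e^t-u_q^{t-1}\|>2^q$, and otherwise keep its value. Then $\|e^t-u_q^t\|\le2^q$, and $u_q=0$ for large $q$.

If $u_q$ has $n_q$ resets, then $V_\lambda(e)\ge n_q(2^q-\lambda)$. Integrating over $[2^{q-1},2^q]$ and summing gives

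$$\sum_q4^qn_q\le8[e]^2.$$

The path $v_q=u_q-u_{q+1}$ starts at zero and changes only at resets. Its norm is at most $2^{q+1}$ at a reset of $u_q$, and at most $2^q$ at a reset of $u_{q+1}$. By (V4) and (5),

$$\sum_q\sum_i[A_i^\top v_q]^2\le2\sum_q(4^{q+1}n_q+4^qn_{q+1})\le68[e]^2,$$

$$\sum_q2^qV_0(v_q)\le2\sum_q(2\cdot4^qn_q+4^qn_{q+1})\le36[e]^2.$$

Let $J=\lceil\log_2N\rceil+1$. Given $i$ and $\lambda>0$, choose $j$ with $4a_i2^j\le\lambda<8a_i2^j$. Write $e=(e-u_j)+\sum_{q\ge j}v_q$. All increments of $A_i^\top(e-u_j)$ have norm at most $\lambda/2$. By (V1),

$$V_\lambda(A_i^\top e)\le\sum_{q=j}^{j+J-1}V_{\lambda/(2J)}(A_i^\top v_q)+a_i\sum_{q\ge j+J}V_0(v_q).$$

An index $q$ occurs in the last sum only when $\lambda<8a_i2^{q-J}$. Integrating in $\lambda$ and summing over $i$, we obtain

$$\sum_i[A_i^\top e]^2\le\big(136J+288N2^{-J}\big)[e]^2\le(416+136\log_2N)[e]^2\le416\,\ell\,[e]^2.\qquad∎$$

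### A.3 Proof of part (a)

The hypothesis gives $\delta<1/100$. Fix $T$ and put $X_k=[e]_{[E_k,T]}$. Equation (6) and Lemmas 5–7 give, whenever $E_{k+1}\le T$,

$$X_{k+1}\le\sqrt{416}\,(2+2\sqrt2)\,\beta\ell X_k\le100\,\delta\ell X_k=\rho X_k.$$

Replacing the first value $e^0$ of the path by $e^1$ shows that

$$X_0\le X_1+\|e^1-e^0\|/\sqrt2\le\rho X_0+\sqrt2\,\|e^0\|.$$

Since $X_0$ is finite, $X_0\le\sqrt2\|e^0\|/(1-\rho)$. By (V3),

$$\|e^t-e^T\|\le\frac{2\rho^k}{1-\rho}\|e^0\|\qquad(E_k\le t\le T).$$

Thus $e^t$ has a limit $e^\infty$. Since $r_i(t)\to\infty$, equation (6) gives $\|e^\infty\|\le2\beta\|e^\infty\|$, so $e^\infty=0$. Letting $T\to\infty$ proves (a). ∎

### A.4 Proof of part (b)

Fix $t\ge1$ and suppress it from the notation. Let $G_i=\int_0^1\nabla^2f_i(sz_i)\,ds$. Then (3) reads $\sum_iB_ix=\sum_i(B_i-\eta G_i)z_i$.

Put $\omega=\delta(1+\epsilon)/(2\sqrt\epsilon)$. For $g\in[\epsilon_d,\epsilon_u]$ we have $\eta_*g(2-\eta_*g)\ge4\epsilon/(1+\epsilon)^2$, and hence
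$$(1-\eta g)^2\le\omega^2\eta_*g(2-\eta_*g).$$
Diagonalizing $B_i$ and $G_i$ by a common congruence gives

$$2x^\top(B_i-\eta G_i)z_i\le x^\top(2B_i-\eta_*G_i)x+\omega^2\eta_*z_i^\top G_iz_i.$$

On summing over $i$, the terms $2x^\top B_ix$ cancel against the left side. We obtain $\sum_i\|x\|_{G_i}^2\le\omega^2\sum_i\|z_i\|_{G_i}^2$, and therefore $\|x^t\|\le\rho_0\max_i\|z_i^t\|$. Induction on $t$ proves the case $k=1$, and induction on $k$ proves the rest. ∎

## B Proof of Theorem 2

Take $C_0\ge5$, so that Section A.1 applies. After increasing $\Lambda$ by a factor of at most four, we may assume that each $\tau_i$ is a power of two and that $\Lambda=2^\ell$ for an integer $\ell\ge2$. In this section $\ell$ has this new meaning. Put $\sigma=1-1/\ell$.

Extend all paths by zero to negative times. For a random path $y$ define

$$\|y\|_2^2=\mathbb E\sum_t\|y^t\|^2,\qquad D_q(y)=\|y-y^{\,\cdot-2^q}\|_2,\qquad\|y\|_\sigma^2=\sum_{q\ge0}2^{-\sigma q}D_q(y)^2.$$

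Both relations in (5) hold for $\|\cdot\|_\sigma$.

Fix $T\ge1$ and let $I_k=[\hat E_k,T]$. Count time $0$ as a report time of every worker. Put $J_{i,k}^t=y_i^t-y_i^{t-1}$ if $t\in(\hat E_k,T]$ is a report time of $i$, and $J_{i,k}^t=0$ otherwise. These jumps need separate treatment because a worker's own report affects the point it receives. Define

$$Z_k^2=\|e\mathbb 1_{I_k}\|_\sigma^2+\ell\sum_i\tau_i^{1/\ell}\|J_{i,k}\|_2^2.$$

This is finite, since the iterates up to time $T$ admit a deterministic bound. We shall prove

$$Z_{k+1}\lesssim\beta\ell Z_k\qquad(k\ge0).\tag{7}$$

Fix $i$ and $k$, and drop the index $i$. Write $\tilde y=y\mathbb 1_{I_k}$, $J=J_{i,k}$, $J'=J_{i,k+1}$ and $I=I_{k+1}$. The paths $\tilde y$ and $J$ are adapted, because $\hat E_k$ is a stopping time.

**Step 1: averages.** For $j\ge0$ let $g_j^t=2^{-j}\sum_{s=1}^{2^j}\tilde y^{t-s}$. This path is predictable and vanishes at $t=0$.

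The difference $h_j=g_j-g_{j+1}$ is one half of the same moving average applied to $\tilde y-\tilde y^{\,\cdot-2^j}$. Hence
$$\|h_j\|_2\le\tfrac12D_j(\tilde y),\qquad D_0(h_j)\le2^{-j}D_j(\tilde y).$$
Since $g_j=\sum_{l\ge j}h_l$ pointwise, (V5) gives

$$\big(\mathbb E[g_j]^2_{[0,T+1]}\big)^{1/2}\le2\sum_{l\ge j}2^{-l/2}D_l(\tilde y).\tag{8}$$

For $q\ge0$ put $j=(q-\ell)_+$, $g=g_j$, $b=g_0-g_j$ and

$$R_q=\sum_{l\ge0}\min\{2^{q-l},\Lambda\}^{1/2}D_l(\tilde y).$$

We have $b=\sum_{l<j}h_l$ and $\|\tilde y-g\|_2\le D_0(\tilde y)+\|b\|_2$. Together with (8), this gives

$$2^{q/2}\big(\mathbb E[g]^2\big)^{1/2}+\sqrt\Lambda\,\|b\|_2+\min\{2^q,\Lambda\}^{1/2}\|\tilde y-g\|_2\lesssim R_q.\tag{9}$$

**Step 2: sampling.** Assumption 3 has two consequences:

$$\mathbb E\sum_{l\ge1}\|v^{c_l}\|^2\le\min\{1,\Lambda/\tau\}\,\|v\|_2^2\quad\text{for predictable }v,\tag{10}$$

$$\mathbb E\sum_{t\ge0}\|v^{r(t)}\|^2\le2\tau\,\mathbb E\sum_{l\ge0}\|v^{c_l}\|^2\quad\text{for adapted }v.\tag{11}$$

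For (10), condition on $\mathcal F_{t-1}$ at each time $t$. For (11), note that $v^{c_l}$ is used during block $l+1$, whose expected length given $\mathcal F_{c_{l+1}}$ is at most $\tau$. The value $v^0$ is also used during block $0$.

**Step 3: increments of $w$.** For $t\in I$, the time $r=r(t)$ is a report time in $(\hat E_k,T]$. Therefore $y^r=g^r+b^r+J^r$. On $I$ we can write $w=u+v+\tilde v$, where $u=\mathcal W(g)$ and

$$v^t=S^t(\tilde y^t-g^t-b^r)+\psi(g^r+b^r)-\psi(g^r),$$
$$\tilde v^t=-S^tJ^r+\psi(g^r+b^r+J^r)-\psi(g^r+b^r).$$

In particular,

$$\|v^t\|\le\beta\|\tilde y^t-g^t\|+3\beta\|b^r\|,\qquad\|\tilde v^t\|\le3\beta\|J^r\|,\tag{12}$$

and $\tilde v$ is constant on each block. We bound the three parts in turn.

- Lemma 5 gives $[u]_{[0,T]}\le5\beta[g]$, and $u^0=0$. By (V3), the squared increments of $u\mathbb 1_I$ along any increasing sequence sum to at most $6[u]^2$. Splitting time into residue classes modulo $2^q$ and using (9) gives $D_q(u\mathbb 1_I)\lesssim\beta R_q$.
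- Since $b$ is predictable and $b^0=0$, (9)–(12) give $D_q(v\mathbb 1_I)\le2\|v\mathbb 1_I\|_2\lesssim\beta R_q$.
- Splitting into residue classes gives $D_q(\tilde v\mathbb 1_I)\lesssim\beta2^{q/2}\|J\|_2$. Inequality (11) gives $D_q(\tilde v\mathbb 1_I)\lesssim\beta\sqrt\tau\,\|J\|_2$.

Consequently,

$$D_q(w\mathbb 1_I)\lesssim\beta\Big(R_q+\min\{2^q,\tau\}^{1/2}\|J\|_2\Big).\tag{13}$$

**Step 4: jumps.** Let $c\in(\hat E_{k+1},T]$ be a report time of $i$. No other worker $i'$ reports at $c$, so $w_{i'}^c-w_{i'}^{c-1}=S_{i'}^cA_{i'}^\top(e^c-e^{c-1})$. By (6),

$$\|e^c-e^{c-1}\|\le\beta\|e^c-e^{c-1}\|+\|w^c-w^{c-1}\|,$$

and hence $\|J'^{\,c}\|\le2\|w^c-w^{c-1}\|$.

Use the decomposition of Step 3 with $2^q=\tau$. Bound the increments of $u$ by (V3), and bound $v$ and $\tilde v$ at $c$ and $c-1$ by (12). Here $\tilde y^c-g^c=b^c+J^c$, and the path $t\mapsto\tilde y^{t-1}-g^{t-1}$ is predictable. Thus (10) gives

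$$\|J'\|_2\lesssim\beta\Big(\big(\mathbb E[g]^2\big)^{1/2}+\min\{1,\Lambda/\tau\}^{1/2}\big(\|b\|_2+\|\tilde y-g\|_2\big)+\|J\|_2\Big).$$

By (9),

$$\sqrt\tau\,\|J'\|_2\lesssim\beta\big(R_{\log_2\tau}+\sqrt\tau\,\|J\|_2\big).\tag{14}$$

**Step 5: summing over scales.** The sequence $2^{-\sigma q/2}R_q$ is the convolution of $2^{-\sigma l/2}D_l(\tilde y)$ with

$$\Gamma(p)=2^{-\sigma p/2}\min\{2^p,\Lambda\}^{1/2},\qquad p\in\mathbb Z.$$

For $p\le\ell$ we have $\Gamma(p)=2^{p/(2\ell)}$. For $p>\ell$ we have $\Gamma(p)=\sqrt2\cdot2^{-\sigma(p-\ell)/2}$, where $\sigma\ge1/2$. Hence $\sum_p\Gamma(p)\lesssim\ell$ and $\sum_p\Gamma(p)^2\lesssim\ell$. Also $\sum_q2^{-\sigma q}\min\{2^q,\tau\}\lesssim\ell\tau^{1/\ell}$.

Apply Young's inequality to (13) and Cauchy–Schwarz to (14). This yields

$$\|w\mathbb 1_I\|_\sigma+\sqrt{\ell\tau^{1/\ell}}\,\|J'\|_2\lesssim\beta\Big(\ell\|\tilde y\|_\sigma+\sqrt{\ell\tau^{1/\ell}}\,\|J\|_2\Big).$$

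Squaring, summing over $i$, and using (5) and (6) proves (7).

**Step 6: conclusion.** For a suitable absolute $C_0$, (7) gives $Z_{k+1}\le\rho Z_k$. Since $\hat E_1=1$, the quantities $Z_0$ and $Z_1$ differ only through the value at time $0$ and the jumps at times $0$ and $1$. As $\|e^1\|\le\|e^0\|$, we have $Z_0\le Z_1+K_1\|e^0\|$, where $K_1$ depends only on $\Lambda$ and $\max_i\tau_i$. Therefore $Z_k\le K_1\rho^k\|e^0\|/(1-\rho)$.

Finally, apply (8) with $j=0$ to the path $e\mathbb 1_{I_k}$. By (V3) and Cauchy–Schwarz,
$$\mathbb E\sup_{t\in I_k}\|e^t\|^2\lesssim\ell Z_k^2.$$
Letting $T\to\infty$ proves the bound. Almost sure convergence follows because the suprema decrease with $k$ and each $\hat E_k$ is almost surely finite. ∎

**Proof of the remark on regularizers.** With a regularizer, the optimality condition replaces (6) by $e^t=\mathcal P(\sum_iA_iw_i^t)$. Here $\mathcal P$ is the proximal map of
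$$e\mapsto n\varphi(H^{-1/2}e)+\sum_i\nabla f_i(0)^\top H^{-1/2}e.$$
This convex function is minimized at zero, so $\mathcal P$ is nonexpansive and $\mathcal P(0)=0$. The proofs of Theorems 1(a) and 2 use (6) only to bound norms of values and increments of $e$ by those of $\sum_iA_iw_i$. They therefore apply unchanged. ∎

## C Proof of Theorem 3

Choose $\gamma\in\{\epsilon_d,\epsilon_u\}$ so that $\theta=1-\eta\gamma$ has $|\theta|=\delta$. Note that $\theta\ne1$. Suppose first that $1/n\le\delta\le n$.

**The instance.** Let $\alpha=1/\ln n$ and $\mathcal K=\{j\in\mathbb Z:\ln^2n\le j\le n/\ln^2n\}$. We work in $\mathbb C^{\mathcal K}$, viewed as a real space of dimension $2|\mathcal K|\le n$. With $\mathbf 1$ the all-ones vector, put

$$U=\operatorname{diag}\big(\mathrm e^{2\pi\mathrm ij/n}\big)_{j\in\mathcal K},\qquad Q=\frac{\alpha I+\mathbf 1\mathbf 1^\top}{1+\alpha},\qquad H_i=U^iQU^{-i}.$$

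Take $f_i(x)=\frac12\bar x^\top H_ix$ and $B_i^t=H_i/\gamma$. Assumption 2 holds, $\kappa=1+|\mathcal K|/\alpha\le n$, and $\sum_{i=1}^nH_i=nI$.

Let worker $i$ report at the times $t\equiv i\pmod n$, and put $x^t=x^0$ for $t<0$. Recursion (3) becomes

$$nx^t=\theta\sum_{l=n}^{2n-1}H_{t-l}\,x^{t-l},\qquad t\ge1.$$

**Reduction to a singular matrix.** Put $u^t=U^{-t}(x^t-x^0)$. Subtracting consecutive equations, and using $x^1=\theta x^0$, gives

$$n(u^t-U^{-1}u^{t-1})=\theta Q(u^{t-n}-u^{t-2n})+\mathbb 1_{\{t=1\}}\,n(\theta-1)U^{-1}x^0.$$

For large $|z|$, the transform
$$\hat u(z)=\sum_{t\ge1}z^{-t}u^t=\sum_{t\ge1}(zU)^{-t}x^t-(zU-I)^{-1}x^0$$
therefore satisfies

$$P(z)\hat u(z)=n(\theta-1)z^{-1}U^{-1}x^0,\qquad P(z)=n\big(I-(zU)^{-1}\big)-\theta(z^{-n}-z^{-2n})Q.\tag{15}$$

Suppose that $z_*\ne0$, that $P(z_*)$ is singular, and that $z_*U-I$ is invertible. Choose $x^0$ with $U^{-1}x^0$ outside the range of $P(z_*)$. Then

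$$\limsup_t\|x^t\|^{1/t}\ge|z_*|.\tag{16}$$

Otherwise (15) would extend analytically to $z_*$, contradicting the choice of $x^0$.

**Locating $z_*$.** Write $z=\mathrm e^{s/n}$ and define

$$\chi=\frac{\theta(\mathrm e^{-s}-\mathrm e^{-2s})}{1+\alpha},\qquad m_j=n\big(1-\mathrm e^{-(s+2\pi\mathrm ij)/n}\big)-\alpha\chi.$$

Then $P(z)=\operatorname{diag}(m_j)-\chi\mathbf 1\mathbf 1^\top$. This matrix is singular if $F:=\chi\sum_j1/m_j$ equals one.

We compare $F$ with $\Phi=-\mathrm ia(\mathrm e^{-s}-\mathrm e^{-2s})$, where $a=\theta\ln n/(2\pi)$. Let $\zeta_0,\zeta_1$ be the roots of $\zeta^2+\mathrm ia\zeta-\mathrm ia$, with $|\zeta_0|\ge|\zeta_1|$. Then $\sqrt{|a|}\le|\zeta_0|\le1+|a|$. Put $b=\zeta_1/\zeta_0$, so that $|b|\le1$. Since $a$ is real,
$$|\zeta_0-\zeta_1|^2=|-a^2+4\mathrm ia|\ge a^2=|\zeta_0+\zeta_1|^2.$$
Hence $|1-b|\ge|1+b|$, which implies $|1-b|\ge1$.

On the disc $|\xi-1|\le1/50$, set $s=\log\zeta_0-\log\xi$ with principal logarithms. There we have

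$$1-\Phi=(1-\xi)(1-b\xi),\qquad|\Phi|\le2,\qquad|s|=O(\ln n),\qquad|\chi|=O(1/\ln n).$$

It follows that $m_j=2\pi\mathrm ij(1+o(1))$, uniformly in $j$, $\xi$ and $\theta$. The same estimate without the term $\alpha\chi$ shows that $zU-I$ is invertible. Since $\sum_{j\in\mathcal K}1/j=(1+o(1))\ln n$, we obtain $F=\Phi+o(1)$ uniformly on the disc.

On the boundary circle, $|1-\Phi|\ge49/2500$. By Rouché's theorem, $F=1$ at some point of the disc once $n$ is large. The corresponding $z_*$ satisfies

$$|z_*|^{2n}=|\zeta_0/\xi|^2\ge\frac{\delta\ln n}{2\pi(1.02)^2},\qquad|z_*|=1+o(1).$$

As $2\pi(1.02)^2<7$, inequality (16) proves the stated bound for both values of $p$. It also proves unboundedness for $7/\ln n<\delta\le n$.

**Very large steps.** If $\delta>n$, use the same argument on $\mathbb C$ with $U=Q=1$. The polynomial $z^{2n}P(z)/n$ is monic with constant term $\theta/n$, so it has a root with $|z_*|>1$. By (16), the iterates are unbounded. ∎
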